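# TIGHT BOUNDS FOR DISTRIBUTED PACKET ROUTING AND LOCAL VS. GLOBAL ROUTABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan and Teo gave a centralized constant-factor approximation algorithm for store-and-forward packet routing and asked whether a distributed algorithm can do as well. We show that it cannot. Every distributed algorithm has approximation ratio $\Omega(\log n/\log\log n)$ on instances of size $n$, even on the hypercube, and even if the nodes know the network and exchange control messages of unlimited length. We give two randomized algorithms that meet this bound on arbitrary undirected networks. The first uses unlimited control messages and keeps all queues of constant size. The second uses $O(\log n)$-bit messages on a known network. It meets the bound whenever the optimal routing time is at least the square root of the number of packets, a range in which the lower bound still holds. We then fix an arbitrary graph and consider the networks built on it, with one or two switches per vertex and any number of parallel links. With unlimited control messages, their worst-case distributed routing time is given by a fractional covering problem, up to constant factors and an additive $O(\log^2 n)$.

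**Key words.** packet routing, distributed algorithms, approximation algorithms, lower bounds, multicommodity flow, linear programming duality, randomized algorithms

**AMS subject classifications.** 68W15, 68W25, 68M12, 68Q17

## 1. Introduction.

An algorithm can miss the optimum because it lacks the time to compute a good solution, or because it lacks the information. For store-and-forward packet routing, the first obstacle costs only a constant factor. Leighton, Maggs, and Rao [14] showed that packets can be scheduled along given paths in time proportional to congestion plus dilation, and Srinivasan and Teo [21] showed how to choose the paths. In this work we measure the cost of the second obstacle, which arises when each switch starts out knowing only its own packets. This cost is governed by a gap between *local* and *global* routability: traffic may be easy to route when restricted to any one ball of the network, and yet overload the network as a whole.

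### 1.1. Distributed packet routing.

We work with the following model.

DEFINITION 1.1 (distributed packet routing). *A* network *is a connected undirected graph $G$ on $N$ nodes, possibly with parallel links. Each link consists of two oppositely directed* edges. *An* instance *is a set of $K$ packets, where packet $k$ must be carried from its source $s_k$ to its destination $t_k$. An edge carries at most one packet per step, and a packet in transit waits in the queue of the edge that it crossed last. The least number of steps in which all packets can be delivered is denoted $OPT$.*

*In a* distributed algorithm, *each node initially knows its identifier, its links, the packets that start at it, and an upper bound $n$ on the total number of nodes, edges, and packets. In each step it may send one packet and one control message along each outgoing edge, depending on what it has seen so far. We speak of* long messages *if control messages have unrestricted length, and of* short messages *if control messages and packet headers have $O(\log n)$ bits.*

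Long and short messages correspond to the LOCAL and CONGEST models. An algorithm has *ratio* $\alpha$ if it finishes every instance within $\alpha\cdot OPT$ steps with probability at least $1/2$. We write $\lambda=\ln n/\ln\ln n$.

Srinivasan and Teo regarded a distributed algorithm with small routing time and small queues as the ideal solution, and they closed their paper by asking whether a distributed algorithm can have constant ratio. The algorithms they had in mind send no control messages and are a special case of ours.

Subsequent work has concentrated on *oblivious* routing, where a packet's path does not depend on the other packets. For congestion alone, the best oblivious ratio is $\Theta(\log N)$ [18, 20]. Ghaffari, Haeupler, and Zuzic [9] obtained a polylogarithmic ratio for the routing time. The best bounds we know of for their approach, due to Filtser and Zuzic [7], lose $\tilde O(\log^2 n)$ in congestion and $\tilde O(\log^5 n)$ in dilation. Haeupler et al. [10] gave deterministic routing tables with polylogarithmic ratio. With long messages on a known network, a ratio of $O(\log n)$ follows readily from [21] and network decompositions [17].

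The lower bounds for oblivious and semi-oblivious routing [18, 11] restrict how paths are chosen. They do not apply to algorithms that observe the traffic and react to it. Our main results are as follows.

(a) *Every distributed algorithm has ratio $\Omega(\lambda)$*, even with long messages, unbounded queues, and full knowledge of the network. This answers the question of [21]. The bound holds on the hypercube (Theorem 2.1). It is not an additive start-up cost: on networks of degree 4, it holds for partial permutations with $OPT$ as large as $N^{1-\epsilon}$, for any fixed $\epsilon>0$ (Corollary 2.3).

(b) *With long messages, ratio $O(\lambda)$ is achievable with queues of constant size*, with no knowledge of the network or of $OPT$ (Theorem 3.1).

(c) *With short messages on a known network, routing time $O(\lambda(OPT+\sqrt K))$ is achievable* (Corollary 4.2). Together with (a), this shows that the optimal ratio with short messages is $\Theta(\lambda)$ on instances with $OPT\ge\sqrt K$.

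We also find the distributed counterpart of the off-line bound $O(C+D)$. Suppose the nodes know the network, send long messages, and are told that paths of congestion $C$ and dilation $D$ exist. If $C,D\le n^{1-\epsilon}$ and $D$ is at least a suitable multiple of $\log n$, the worst-case routing time is
$$\Theta\Big(\min_{2\le b\le n}\,(bC+D\log_b n)\Big)$$
for fixed $\epsilon$ (Corollary 2.3 and Theorem 4.1). Under the same assumptions on what the nodes know, short messages suffice for time $O(C+D\log n+\sqrt{K\log n})$, which is $O(C)$ when congestion dominates. We do not determine the optimal ratio with short messages when $OPT$ is much smaller than $\sqrt K$.

### 1.2. The role of the network.

Given (a), it is natural to ask which topologies do admit a constant factor. Let $B(v,r)$ and $B(S,r)$ be the sets of nodes within distance $r$ of a node $v$ and of a set $S$. Call a set of nodes *$R$-local* if it lies in a ball of radius $R$.

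DEFINITION 1.2. *Let $H$ be a connected graph, and let $T\ge1$ and $R\ge0$ be integers. Let $\rho_H(T,R)$ be the least $\rho$ for which there are weights $w_S\ge0$ on the $R$-local sets of $H$ such that*
$$\sum_{S:\,x\in S}w_S\ge1\quad\forall x,\qquad\qquad \sum_{S:\,u\in B(S,T)}w_S\le\rho\quad\forall u. \tag{1.1}$$
*Put $\tau_H(T)=\min_R\max\{R,\ T\rho_H(T,R)\}$. A network is* built on $H$ *if it is obtained from $H$, or from the prism $H\times K_2$, by replacing each link with one or more parallel links.*

Consider the networks built on $H$, with long messages and known topology. Theorem 5.1 shows that time $O(\tau_H(T)+\log^2n)$ suffices whenever $OPT\le T$, and that time $\Omega(\tau_H(T))$ is needed for some instance with $OPT\le3T$. A solution of (1.1) gives the algorithm, and a solution of its dual gives the hard instance. In the same setting, the butterfly and meshes of fixed dimension admit a constant ratio with no additive term (Proposition 5.3), in contrast with the hypercube.

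Several of our tools come from earlier work. Indistinguishability arguments on graphs of high girth go back to Linial [16], and Theorem 2.2 adapts the known lower bound for orienting a forest with small out-degree [2]. Averaging the solutions of local linear programs (LPs) is the method of Kuhn, Moscibroda, and Wattenhofer [13] and Floréen et al. [8]. Dinitz and Nazari [5] applied it to length-bounded flows. Section 3 combines the random delays and frames of [14] with shattering in the style of Beck [3]. The device of solving an LP on a random prefix plus one new item, used in section 4, is from Kesselheim et al. [12]. The duality in section 5 resembles metric sparsification in coarse geometry [4].

The paper is organized as follows. Section 2 proves the lower bounds. Section 3 gives the algorithm with constant queues, in three steps: path selection (section 3.1), scheduling short paths (sections 3.2 and 3.3), and scheduling long paths (section 3.4). Section 4 treats short messages, and section 5 treats individual topologies.

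The *load* of an edge is the number of paths that use it. The *congestion* of a set of paths is the largest load, and its *dilation* is the largest path length. We write $\lg$ for $\log_2$ and assume that $n$ exceeds a suitable constant. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any desired constant $c$. The letter $\gamma$ denotes a sufficiently large integer constant depending on $c$. If $X$ is a sum of independent 0-1 variables with $E[X]\le\mu\le h$, we use the Chernoff bound
$$\Pr(X\ge h)\le(e\mu/h)^h. \tag{1.2}$$

## 2. No distributed algorithm is within a constant factor.

In this section the nodes may know the network and the parameters in the statements, share random bits, send long messages, and use unbounded queues. An algorithm *needs more than $t$ steps* on an instance if, with probability greater than $1/2$, some packet is undelivered after $t$ steps. A *partial permutation* is an instance with distinct sources and distinct destinations.

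THEOREM 2.1. *On the $N$-node hypercube, every distributed algorithm needs $\Omega(\log N)$ steps on some instance with $K=O(N\log N)$ and $OPT=O(\log\log N)$.*

THEOREM 2.2. *Let $b\ge2$, $r\ge1$, $C\ge1$, and $D\ge\lg(5bC)$ be integers. There is a network of maximum degree at most 4, with $(C+D)b^{O(r)}$ nodes, on which every distributed algorithm needs more than $\min\{bC,rD\}$ steps on some partial permutation. This partial permutation has paths of congestion at most $C$ and dilation at most $7D$, and it has $OPT\ge2D$.*

COROLLARY 2.3. *Fix $0<\epsilon<1$ and let $N$ be large. Each of the following holds on some network with at most $N$ nodes and maximum degree at most 4.*

(i) *If $\lg N\le T\le N^{1-\epsilon}$, every distributed algorithm needs $\Omega(\epsilon T\log N/\log\log N)$ steps on some partial permutation with $2T\le OPT=O(T)$.*

(ii) *If $C,D\le N^{1-\epsilon}$ and $D\ge3\lg N$, every distributed algorithm needs $\Omega(\epsilon\Phi)$ steps on some instance that has paths of congestion at most $C$ and dilation at most $7D$. Here $\Phi=\min_{2\le b\le N}(bC+D\log_bN)$.*

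To bound $OPT$ from above we use the following off-line result.

THEOREM 2.4 (see [21, Theorems 2.1 and 2.4]). *A schedule of length $O(OPT)$ with constant queues can be found by a centralized randomized algorithm in polynomial time. Moreover, suppose each packet has a probability distribution on paths to its destination such that all expected loads and all expected path lengths are at most $\Lambda$. Then $OPT=O(\Lambda)$.*

### 2.1. Local vs. global routability.

Call an instance *$t$-local* if its set of sources is $t$-local. All our lower bounds come from the next lemma, applied to an overloaded instance whose local subinstances are all easy.

LEMMA 2.5. *Let $I$ be an instance with $K$ packets, each of which must cross one of $m$ given edges. Let $t\ge0$ be an integer with $2tm<K$. Then every distributed algorithm needs more than $t$ steps on some $t$-local subinstance of $I$.*

*Proof.* Let $I_v$ consist of the packets of $I$ with sources in $B(v,t)$. If $\mathrm{dist}(s_k,t_k)>t$ for some $k$, then $I_{s_k}$ is the required subinstance. So assume that $k\in I_{t_k}$ for all $k$.

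Fix all random bits. By induction on $t$, the state of a node $v$ after $t$ steps depends only on the initial states of the nodes in $B(v,t)$. These states are the same for $I$ and for $I_v$. Hence packet $k$ is delivered within $t$ steps on $I$ if and only if it is delivered within $t$ steps on $I_{t_k}$.

Suppose every $I_v$ is finished within $t$ steps with probability at least $1/2$. Then on $I$ the expected number of packets delivered within $t$ steps is at least $K/2>tm$. But at most $tm$ packets cross the given edges in $t$ steps. ∎

### 2.2. The hypercube.

*Proof of Theorem 2.1.* Write the nodes as $(x,0)$ and $(x,1)$ with $x\in\{0,1\}^d$, where $d$ is large. Call the $2^d$ edges from $(x,0)$ to $(x,1)$ *rungs*. Let $t=\lfloor d/8\rfloor$, and let $I$ have $2t+1\le d$ packets from $(x,0)$ to $(x,1)$ for every $x$. By Lemma 2.5, it suffices to show that every $t$-local subinstance has $OPT=O(\log d)$. By symmetry, we may assume that its sources have Hamming weight at most $t$.

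Let $j=\lceil\lg d\rceil$. Each packet makes $j$ moves, each time changing a uniformly random zero coordinate of $x$ to one. It then crosses a rung and undoes its moves in reverse order. The path has $2j+1$ edges, and every $x$ on it has weight at most $t+j\le d/4$.

Let $\phi_i$ be the largest expected number of packets at a node after $i$ moves, so that $\phi_0\le d$. Every packet has at least $3d/4$ choices for its next move, so move $i+1$ puts expected load at most $4\phi_i/(3d)$ on any edge. A node of weight at most $d/4$ is entered along at most $d/4$ edges. Therefore $\phi_{i+1}\le\phi_i/3$, and $\phi_i\le d\,3^{-i}$.

The outward moves thus put expected load at most $\frac43\sum_{i\ge0}3^{-i}=2$ on any edge, and so do the return moves. A rung has expected load at most $\phi_j\le1$. Theorem 2.4 now gives $OPT=O(j)$. ∎

### 2.3. Networks of bounded degree.

*Proof of Theorem 2.2.* By the theorem of Erdős and Sachs [6], there is a $5b$-regular graph $\Gamma$ with girth at least $2r+4$ and $m=b^{O(r)}$ vertices. We first build a graph $X$.

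- For each vertex $u$ of $\Gamma$, take a binary tree with root $x_u$ and $5b$ leaves, one for each edge of $\Gamma$ at $u$.
- For each edge $a=\{u,v\}$ of $\Gamma$, take a binary tree with root $z_a$ and $C$ leaves. Join $z_a$, by two paths of length $D$, to the leaves that correspond to $a$ in the trees of $u$ and $v$.

All these trees can be given depth at most $D$. The network consists of two copies of $X$, with a *rung* joining the two copies of each $x_u$. Its degree and size are as claimed.

In the instance $I$, each leaf below each $z_a$ in the first copy sends one packet to its twin in the second copy. There are $K=5bCm/2$ packets, and each must cross one of the $m$ rungs. For $t=\min\{bC,rD\}$ we have $2tm<K$, so Lemma 2.5 applies. Every packet travels at least $2D$ edges. It remains to route an arbitrary $t$-local subinstance.

Call an edge $a$ of $\Gamma$ *active* if a packet of the subinstance starts below $z_a$. Any two sources are within distance $2rD$, and passing from the tree of one edge of $\Gamma$ to the tree of an adjacent edge takes at least $2D$ steps. So any two active edges are within distance $r$ in the line graph of $\Gamma$. Hence all active edges lie in a ball of radius $r+1$ in $\Gamma$. By the girth bound, this ball induces a tree.

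Root this tree and assign each active edge $a$ to its endpoint $u$ farther from the root. Distinct edges receive distinct endpoints. Send the packets of $a$ to $z_a$, then to $x_u$, across the rung, and along the mirror image of this route. The congestion is at most $C$, and the dilation is at most $6D+1\le7D$. ∎

*Proof of Corollary 2.3.* Given $b$, take $r=\lfloor\delta\epsilon\log_bN\rfloor$ for a small absolute constant $\delta$. If $r\ge1$, the network of Theorem 2.2 has at most $N$ nodes. For (i), take $C=D=T$ and $b=\lfloor\lg N\rfloor$, and apply Theorem 2.4.

For (ii), note that a lower bound of $\max\{C,D\}$ is trivial: send $C$ packets through a path of length $D$. If $2C>D\lg N$, then $\Phi\le4C$ and we are done. Otherwise let $b\ge2$ be the largest integer with $bC\le D\log_bN$. Then $b<N$, so $D\ge\lg(5bC)$. Evaluating the expression for $\Phi$ at $b$ and at $b+1$ gives
$$\Phi\le2D\log_bN\qquad\text{and}\qquad\Phi\le2(b+1)C\le3bC.$$
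If $r=0$, then $\epsilon\Phi=O(D)$. If $r\ge1$, then $\min\{bC,rD\}=\Omega(\epsilon\Phi)$. ∎

## 3. Meeting the lower bound with constant queues.

We now show that the factor $\lambda$ can be attained together with the queue bound of [21].

THEOREM 3.1. *There is a randomized distributed algorithm with long messages that, on every network and instance, w.h.p. delivers all packets in $O(\lambda\cdot OPT)$ steps with queues of size $O(1)$. The nodes need not know the network or $OPT$, and their computations take polynomial time.*

### 3.1. Path selection by local averaging.

Fix a dilation bound $D$. A set $A$ of packets is *$\Lambda$-routable* if its packets have distributions on simple paths of at most $D$ edges such that every expected load is at most $\Lambda$. This is decided by a multicommodity flow LP on $D+1$ layered copies of the network. Flow decomposition, followed by the removal of cycles, gives distributions supported on polynomially many paths.

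For a set $S$ of nodes, let $A[S]$ be the packets of $A$ with sources in $S$. Their paths stay in $B(S,D)$. Fix a deterministic procedure that finds such distributions for $A[S]$, when they exist, from $A[S]$, $\Lambda$, and the subnetwork on $B(S,D)$. Call its output the *local solution* of $S$.

Consider an indexed family of $R$-local sets $S_i$ with weights $w_i\ge0$, and define
$$Z(x)=\sum_{i:\,x\in S_i}w_i,\qquad Y(u)=\sum_{i:\,u\in B(S_i,D)}w_i .$$
We call the family a *$(D,R,\rho)$-system* if $Z$ is positive and $Y(u)\le\rho Z(x)$ whenever $\mathrm{dist}(x,u)\le D$.

The *averaging rule for $(A,\Lambda)$* is as follows. Independently of the others, packet $k\in A$ picks an index $i$ with $s_k\in S_i$, with probability $w_i/Z(s_k)$. If $A[S_i]$ is $\Lambda$-routable, it draws its path from the local solution of $S_i$. Otherwise it *abstains*. The rule depends only on $B(s_k,2R+D)$, so with long messages it can be carried out in $O(R+D)$ steps.

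LEMMA 3.2. *For every set $A$, the averaging rule puts expected load at most $\rho\Lambda$ on every edge. If $A$ is $\Lambda$-routable, no packet abstains.*

*Proof.* Fix an edge $f$ with tail $u$. A packet $k$ that can use $f$ has $\mathrm{dist}(s_k,u)\le D$, so it picks index $i$ with probability at most $\rho w_i/Y(u)$. The local solution of $S_i$ puts expected load at most $\Lambda$ on $f$, and none unless $u\in B(S_i,D)$. Summing over $i$ gives at most $(\rho/Y(u))\cdot Y(u)\Lambda$. The second claim holds because subsets of $\Lambda$-routable sets are $\Lambda$-routable. ∎

LEMMA 3.3. *Let $b\ge2$ and $r=\lceil\log_bn\rceil$. For every node $v$ and every integer $0\le j\le r$, give the ball $B(v,jD)$ weight $b^{-j}$. This family is a $(D,rD,(b+1)^2)$-system.*

*Proof.* The ball $B(u,0)$ shows that $Z(u)\ge1$. A pair $(v,j)$ contributes to $Y(u)$ only if $u\in B(v,(j+1)D)$. If $j<r$, the pair $(v,j+1)$ then contributes $1/b$ times as much to $Z(u)$. The pairs with $j=r$ contribute at most $nb^{-r}\le1$ in total. Thus $Y(u)\le(b+1)Z(u)$ for all $u$. If $\mathrm{dist}(x,u)\le D$, then $Z(u)\le Y(x)\le(b+1)Z(x)$. ∎

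### 3.2. A shattering lemma.

For the rest of section 3, put $L=\ln n$, $a=L^{1/10}$, and $q=230$. We shall schedule most packets at random. The next lemma shows that the remaining conflicts fall into groups that are narrow enough to be resolved centrally.

LEMMA 3.4. *Suppose at most $n$ items choose, independently of one another, a* footprint *of at most $L^3$ edges and a set of at most $L^3$* slots. *Assume that*

(i) *items with a common slot always have intersecting footprints;*

(ii) *each edge lies in at most $L^3$ footprints in expectation; and*

(iii) *each slot is chosen by at most $1/a$ items in expectation.*

*Call an item* jammed *if one of its slots is chosen by more than $q$ items, and join two jammed items if their footprints intersect. Then w.h.p. every component of this graph has diameter $O(\lambda)$.*

*Proof.* A *jam* is a set of $q+1$ items with a common slot. Two jams are *adjacent* if a footprint in one meets a footprint in the other. In particular, jams that share an item are adjacent. The items of a jam are jammed and pairwise joined. So if some component has diameter at least $4m$, the graph of jams contains a shortest path $J_0,J_1,\dots,J_{2m}$. Jams on this path whose indices differ by at least 2 are nonadjacent, hence disjoint.

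For each $i<m$, take a shortest path of items from $J_{2i}$ to $J_{2i+2}$ within $J_{2i}\cup J_{2i+1}\cup J_{2i+2}$. It has one or two inner items, and they lie in $J_{2i+1}\setminus(J_{2i}\cup J_{2i+2})$. The even jams and all these inner items form a configuration of *distinct* items.

We bound the expected number of such configurations by adding one item at a time. Each new item is required to contain an edge or a slot chosen from an earlier item. Since the items are distinct and independent, summing over the new item contributes a factor of at most $L^3$ for an edge and at most $1/a$ for a slot.

The jam $J_0$ contributes at most $nL^3a^{-q}\le n$. To pass from $J_{2i}$ to $J_{2i+2}$, we decide whether there are one or two inner items and choose an item of $J_{2i}$. We then choose an edge and a new item, two or three times in turn. Finally we choose a slot of the last item and $q$ more items with that slot. This contributes at most
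$$2(q+1)\,(L^3\cdot L^3)^3\,L^3\,a^{-q}=462\,L^{-2}\le1/L .$$
So a configuration exists with probability at most $nL^{-m}$, which is at most $n^{-c}$ for $m=\lceil(c+1)\lambda\rceil$. ∎

### 3.3. Scheduling short paths.

Within a component we use the algorithmic form of the theorem of [14].

THEOREM 3.5 (see [15]). *Packets with edge-simple paths of congestion $C$ and dilation $D$ have a schedule of length $O(C+D)$ with constant queues. It can be found in randomized polynomial time.*

LEMMA 3.6. *Let $F\le3L^2$. Suppose each packet independently chooses a simple path of at most $F$ edges, or abstains, and every expected load is at most $a^3F$. Then w.h.p., after $O(\lambda F)$ steps of long messages, the nodes have a schedule for the chosen paths of length $O(a^4F+\lambda)$ with constant queues.*

*Proof.* Each packet draws a delay $\delta$ uniformly from $\{1,\dots,\lceil a^4F\rceil\}$. If $f$ is the $i$th edge of its path, it chooses the slot $(f,\delta+i)$. Its footprint is its path. Each slot is chosen by at most $1/a$ packets in expectation, so Lemma 3.4 applies.

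The packets that are not jammed go first. Time is divided into rounds of $q$ steps, and the at most $q$ such packets with slot $(f,i)$ cross $f$ in round $i$. This takes $O(a^4F)$ steps, and no queue holds more than $2q$ packets.

The jammed packets go next. Let $h=a^4F+\gamma\lambda$. By (1.2), an edge has load at least $h$ with probability at most $(e/a)^{\gamma\lambda}=n^{-\Omega(\gamma)}$, so w.h.p. the congestion is below $h$. By Lemma 3.4, w.h.p. the paths of each component lie in a ball of radius $O(\lambda F)$. Hence in $O(\lambda F)$ steps the source with the least identifier in each component can learn the component, apply Theorem 3.5 to it, and announce the result. Different components use disjoint edges, so their schedules run simultaneously, in $O(h+F)$ steps. ∎

### 3.4. Scheduling long paths.

A long path is cut into pieces. The difficulty is that only $O(1)$ packets may rest in any one queue between pieces, and we use Lemma 3.4 a second time to arrange this.

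LEMMA 3.7. *Let $T>L^2$ be an integer that is at most polynomial in $n$. Suppose each packet independently chooses a simple path of at most $T$ edges, or abstains, and every expected load is at most $a^3T$. With long messages, w.h.p. the packets with paths can be delivered in $O(\lambda T)$ steps with constant queues.*

*Proof.* Let $F=\lceil L^2\rceil$. Cut each path into *blocks* of $F$ consecutive edges, the last of which may be shorter. Each packet draws an offset $\delta$ uniformly from $\{1,\dots,\lceil a^5T/F\rceil\}$ and assigns its $i$th block to *frame* $\delta+i$. There are $O(a^5T/F)$ frames. In expectation, an edge lies in at most $F/a^2$ blocks of a given frame. By (1.2), w.h.p. every edge lies in at most $F/a$ blocks of every frame. Condition on this, and spend $T$ steps announcing the paths and offsets along the paths.

Next we choose a *resting edge* in each block that is not the last of its path. Consider the blocks of this kind in one frame. Each is its own footprint and picks one of its $F$ edges uniformly at random as its only slot. Lemma 3.4 applies, and blocks that are not jammed keep their picks.

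Within a component of jammed blocks, each block has $F$ edges and each edge lies in at most $F$ blocks. By Hall's theorem, these blocks can be given distinct resting edges. As in Lemma 3.6, w.h.p. this can be arranged in $O(\lambda F)$ steps. Different components use disjoint edges, so each edge is the resting edge of at most $q+1$ blocks of the frame.

During the frame of its $i$th block, a packet travels one *leg*. The leg starts in the queue of the previous resting edge, or at the source if $i=1$. It ends in the queue of the new resting edge, or at the destination if the block is the last. A leg lies in two consecutive blocks. So the legs of a frame have dilation at most $2F$ and congestion at most $2F/a$, and Lemma 3.6 schedules them in $O(a^4F)$ steps. Besides the $O(1)$ packets in transit, a queue holds at most $q+1$ packets that have not begun their legs and at most $q+1$ that have completed them.

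All frames are planned in parallel, in $O(T+\lambda F)$ steps. They are then executed in order, in $O(a^5T/F)\cdot O(a^4F)=O(L^{0.9}T)=O(\lambda T)$ steps. ∎

*Proof of Theorem 3.1.* The algorithm runs in phases $T=1,2,4,\dots$, and phase $T$ lasts $O(\lambda T)$ steps. In it, the undelivered packets apply the averaging rule with $D=\Lambda=T$, using the system of Lemma 3.3 with $b=a$. This takes $O(T\log_an)=O(\lambda T)$ steps and gives expected loads of at most $(a+1)^2T\le a^3T$. The packets that do not abstain are delivered by Lemma 3.6 (with $F=T$) or by Lemma 3.7. The others stay at their sources.

The load bound of Lemma 3.2 holds for every set of packets, so these guarantees hold w.h.p. in every phase, even when $T<OPT$. An optimal schedule yields simple paths of congestion and dilation at most $OPT$. Hence nobody abstains in the first phase with $T\ge OPT$. Since $OPT\le n^2$, there are $O(\log n)$ phases, and their lengths sum to $O(\lambda\cdot OPT)$. ∎

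## 4. Routing with short messages.

With short messages, a node cannot learn all the traffic near it. We show that a small random sample of the traffic is enough. In this section the nodes know the network, and queues need not have constant size.

THEOREM 4.1. *Suppose the nodes know the network and are given $2\le b\le n$ and integers $C,D,K\le n^{O(1)}$. Suppose there are at most $K$ packets, and they have paths of congestion at most $C$ and dilation at most $D$. Then a randomized distributed algorithm with short messages w.h.p. delivers all packets in*
$$O\big(bC+D\log_bn+(K\log n)/C\big)$$
*steps. With long messages, the last term can be dropped.*

COROLLARY 4.2. *On a known network, the following routing times are achievable w.h.p. with short messages:*

(i) $O(C+D\log n+\sqrt{K\log n})$, *if $C$, $D$, and $K$ are given as in Theorem 4.1;*

(ii) $O(\lambda(OPT+\sqrt K))$, *with no knowledge of $OPT$ or $K$.*

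Put $\beta=\max\{2,b^{1/3}\}$. We use the system of Lemma 3.3 with base $\beta$, so that
$$\rho=(\beta+1)^2,\qquad\beta\rho=O(b),\qquad R=O(D\log_bn).$$
Sections 4.1 and 4.2 select paths with expected loads $O(\rho C)$, and section 4.3 schedules them.

### 4.1. Sampling and flooding.

Let $\ell=\lceil\ln n\rceil$. If $C<2\ell$, the *sample* consists of all packets, and they use the averaging rule with $\Lambda=C$.

Otherwise let $U=Cn^\gamma$, $M=\ell n^\gamma$, and $\Lambda=\gamma\ell$. Each packet draws a *stamp* uniformly from $\{1,\dots,U\}$. Let $A_j$ be the set of packets with stamps at most $j$. The sample is $A_{2M}$. Each packet $k$, whether sampled or not, picks $j$ uniformly from $\{M+1,\dots,2M\}$ and draws the path that the averaging rule for $(A_{j-1}\cup\{k\},\Lambda)$ prescribes for it.

Each packet is sampled independently with probability $2\ell/C$. By (1.2), w.h.p. the sample has $O(K\ell/C+\ell)$ packets, and the promised paths of the sampled packets have congestion at most $\Lambda-1$. In that case every set $A_{j-1}\cup\{k\}$ with $j\le2M$ is $\Lambda$-routable, and nobody abstains. In both ranges of $C$, the sample has size $p=O(K\ell/C+C)$.

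The name, endpoints, and stamp of each sampled packet form one short message. In each step, every node sends to all its neighbors some message that it knows and has not yet sent. Then each message reaches all nodes within distance $i$ of its origin in $i+p$ steps [22]. (If $v_0,v_1,\dots$ is a path from the origin, induction on $i+j$ shows that after $i+j$ steps, $v_i$ has sent either this message or at least $j$ messages.)

We flood for $2R+D+p$ steps. Every source can then apply the rule. The header of a packet holds its name and endpoints, its index $j$, the index of its ball, and the index of its path in the local solution. Each node on the path is within distance $D$ of the source, so it knows the sampled packets in that ball and can recompute the path.

### 4.2. From the sample to all packets.

The paths are now drawn from many different local solutions, none of which accounts for more than a small part of the traffic. Nevertheless their total load is small.

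LEMMA 4.3. *Let $C\ge2\ell$. W.h.p. the stamps are such that, given the stamps, every edge has expected load $O(\rho C)$.*

*Proof.* The stamps are distinct w.h.p., and we condition on this. Give the unused stamps to dummy items. Listing all items by stamp then gives a uniformly random ordering $k_1,\dots,k_U$.

Fix an edge $f$. For $k\in A$, let $g(k,A)$ be the probability that $k$ uses $f$ under the averaging rule for $(A,\Lambda)$. By Lemma 3.2,
$$\sum_{k\in A}g(k,A)\le\rho\Lambda\quad\text{for every }A. \tag{4.1}$$
Below, $j$ ranges over $\{M+1,\dots,2M\}$. Given the stamps, the expected load of $f$ is
$$X=\frac1M\sum_j\sum_kg(k,A_{j-1}\cup\{k\}).$$
Let $\xi_j=g(k_j,A_j)$ if $k_j$ is a packet, and let $\xi_j=0$ if it is a dummy. We estimate $\sum_j\xi_j$ by exposing the ordering in each of the two directions.

*Forward.* The variable $\xi_j$ is determined by $k_1,\dots,k_j$, and
$$\mu_j\doteq E[\xi_j\mid k_1,\dots,k_{j-1}]=\frac1{U-j+1}\sum_{k\notin A_{j-1}}g(k,A_{j-1}\cup\{k\}).$$
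Bounding the terms of $X$ with $k\in A_{j-1}$ by (4.1), we get
$$X\le\rho\Lambda+\frac UM\sum_j\mu_j=\rho\Lambda+\frac C\ell\sum_j\mu_j. \tag{4.2}$$

*Backward.* The variable $\xi_j$ is also determined by $k_j,\dots,k_U$. The items $k_{j+1},\dots,k_U$ determine $A_j$, and given them, $k_j$ is uniform among the other $j$ items. By (4.1),
$$\nu_j\doteq E[\xi_j\mid k_{j+1},\dots,k_U]\le\rho\Lambda/j\le\rho\Lambda/M .$$
Hence $\sum_j\nu_j\le\rho\Lambda$.

A variable $\xi\in[0,1]$ with mean $\mu$ satisfies $E[e^{\theta\xi}]\le\exp((e^\theta-1)\mu)$ for every real $\theta$. Apply this conditionally, term by term, with $\theta=1$ in the backward order and $\theta=-1$ in the forward order. By Markov's inequality, each of the bounds
$$\sum_j\xi_j\le(e-1)\sum_j\nu_j+\Lambda,\qquad\qquad(1-1/e)\sum_j\mu_j\le\sum_j\xi_j+\Lambda$$
fails with probability at most $e^{-\Lambda}\le n^{-\gamma}$. So w.h.p. $\sum_j\mu_j=O(\rho\ell)$, and (4.2) gives $X=O(\rho C)$. A union bound over the edges completes the proof. ∎

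### 4.3. Scheduling.

*Proof of Theorem 4.1.* Selecting the paths takes $O(R+D+K\ell/C+C)$ steps. With long messages, we instead apply the averaging rule to all packets with $\Lambda=C$, in $O(R+D)$ steps. In either case, given the stamps if there are any, the paths are independent and w.h.p. every expected load is at most some known $\mu=O(\rho C)$.

Divide time into rounds of $h=\lceil\gamma\log_\beta n\rceil$ steps. Each packet waits a number of rounds drawn uniformly from $\{1,\dots,W\}$, where $W=\lceil e\beta\mu/h\rceil$, and then crosses one edge per round. The expected number of packets due on a given edge in a given round is at most $h/(e\beta)$. By (1.2), this number reaches $h$ with probability at most $\beta^{-h}\le n^{-\gamma}$. So w.h.p. every packet keeps to its schedule, which has length
$$h(W+D)=O(\beta\rho C+D\log_\beta n)=O(bC+D\log_bn).\qquad∎$$

*Proof of Corollary 4.2.* For (i), take $b=2$ and replace $C$ by $C+\lceil\sqrt{K\log n}\,\rceil$.

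For (ii), run Theorem 4.1 in phases $T=1,2,4,\dots$, with $D=T$, $C=\lceil T\sqrt{\ln n}\,\rceil$, $b=(\ln n)^{1/4}$, and $T^2$ as the bound on the number of packets. Phase $T$ is cut off after its allotted $O(\lambda T)$ steps. Undelivered packets then return to their sources by retracing their moves in reverse, which the nodes can arrange from their own records. This doubles the length of the phase. The first phase with $T\ge\max\{OPT,\sqrt K\}$ succeeds w.h.p. ∎

*Remark.* Take $T=\lceil\sqrt N\rceil$ in Corollary 2.3(i). The hard instances then have $K\le N$ and $OPT\ge\sqrt K$. So the factor $\lambda$ in Corollary 4.2(ii) is optimal.

## 5. Networks that admit a constant factor.

Recall Definition 1.2. In this section the nodes know the network and send long messages.

THEOREM 5.1. *Let $H$ be a connected graph and $T\ge1$ an integer.*

(a) *On every network built on $H$, there is a randomized distributed algorithm that w.h.p. finishes every instance with $OPT\le T$ in $O(\tau_H(T)+\log^2n)$ steps.*

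(b) *There is a network built on $H$ on which every distributed algorithm needs $\Omega(\tau_H(T))$ steps on some instance with $OPT\le3T$. The network and the instance have size polynomial in $|V(H)|$ and $T$.*

In (a), an optimal solution of (1.1) is stored at the nodes, and we make no claim about the time needed to compute it. We use the following scheduling result.

THEOREM 5.2 (see [19]). *Suppose at most $n$ packets have edge-simple paths, and bounds $C$ and $D$ on their congestion and dilation are known. Then a randomized local-control algorithm w.h.p. delivers them in $O(C+D+\log^2n)$ steps.*

*Proof of Theorem 5.1.* Write $\tau=\tau_H(T)$. Since $\rho_H\ge1$, we have $\tau\ge T$.

(a) Take $R$ that attains $\tau$, let $\rho=\rho_H(T,R)$, and take weights as in (1.1). The projection from the network to $H$ does not increase distances, and the preimage of an $R$-local set is $(R+1)$-local. The weighted preimages therefore satisfy $Z\ge1$ and $Y\le\rho$, and form a $(T,R+1,\rho)$-system. The averaging rule with $\Lambda=T$ selects paths in $O(R+T)$ steps. By Lemma 3.2 and (1.2), their congestion is $O(\rho T+\log n)$ w.h.p. Now apply Theorem 5.2.

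(b) Let $R=\lceil\tau\rceil-1$ and $\rho=\rho_H(T,R)$. Since $R<\tau$, the definition of $\tau$ forces $T\rho\ge\tau$. By LP duality applied to (1.1), there are nonnegative vectors $y$ and $z$ on $V=V(H)$ with $y(V)=\rho$, $z(V)=1$, and
$$y(S)\le z(B(S,T))\quad\text{for every $R$-local }S. \tag{5.1}$$
Here $y(S)$ denotes $\sum_{x\in S}y_x$. Put $y'_x=\lfloor2|V|y_x\rfloor$ and $z'_u=\lfloor2|V|z_u\rfloor+1$. Then $y'$ and $z'$ also satisfy (5.1), and $y'(V)\ge\rho|V|$ and $z'(V)\le3|V|$.

Let $K=Ty'(V)$. In the prism over $H$, join $(u,0)$ to $(u,1)$ by $z'_u$ parallel *rungs*, and replace every other link by $K$ parallel links. The instance $I$ has $Ty'_x$ packets from $(x,0)$ to $(x,1)$ for every $x$. The sizes are polynomial because $\rho\le|V|$.

Let $t=\lceil\tau/6\rceil-1$, so that $t\le R$. Every packet must cross one of the $z'(V)$ rungs, and
$$2t\,z'(V)<\tau|V|\le T\rho|V|\le K .$$
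By Lemma 2.5, every distributed algorithm needs more than $t$ steps, hence at least $\tau/6$ steps, on some $t$-local subinstance of $I$.

Every set of sources of this subinstance is $R$-local in $H$. By (5.1) and Hall's theorem, each of its packets can be assigned to a rung within distance $T$ of its source, with at most $T$ packets per rung. Away from the rungs, every packet has links of its own. So the packets can reach their rungs in $T$ steps, cross them in $T$ steps, and reach their destinations in $T$ more. ∎

**An alternative view.** Theorem 5.1 characterizes the families $\mathcal H$ of graphs that admit a constant factor up to a polylogarithmic additive term. Time $O(OPT+\mathrm{polylog}\,n)$ is achievable on all networks built on members of $\mathcal H$ if and only if
$$\tau_H(T)=O(T+\mathrm{polylog}\,|V(H)|)\quad\text{for all }H\in\mathcal H\text{ and }T\ge1.$$
Sufficiency follows from (a) by doubling $T$, with abstaining packets waiting at their sources. Necessity follows from (b) when $T<|V(H)|$, and for larger $T$ we have $\tau_H(T)=T$.

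For example, suppose $H$ has a random partition into $\kappa T$-local parts such that each ball $B(x,T)$ lies within a single part with probability at least $1/\kappa$. For each possible part $P$, give the set $\{x:B(x,T)\subseteq P\}$ weight $\kappa\Pr(P\text{ is a part})$. These weights satisfy (1.1) with $\rho=\kappa$, so $\tau_H(T)=O(\kappa T)$. Graphs that exclude a fixed minor have such partitions for all $T$, with constant $\kappa$ [1].

When the cover can be chosen integral, the additive term disappears.

PROPOSITION 5.3. *Suppose that for every $T$, the nodes of a network can be partitioned into $\kappa T$-local sets, colored with $\kappa$ colors, so that sets of the same color are at distance more than $2T$. Then a distributed algorithm that knows the network and uses long messages finishes in $O(\kappa\cdot OPT)$ steps with constant queues. This applies with $\kappa=O(1)$ to meshes of fixed dimension and to the butterfly (without wraparound).*

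*Proof.* In phase $T=1,2,4,\dots$, one node for each set learns the undelivered packets that start in the set and runs the algorithm of Theorem 2.4 on them. If the resulting schedule has length at most $T$, the node announces it. This takes $O(\kappa T)$ steps. Announced schedules of the same color use disjoint nodes, so the colors can take turns, for $\kappa T$ steps in all. Every schedule is announced once $T$ exceeds a constant multiple of $OPT$.

For a mesh, use cubes of side $2T$, colored by the parities of their coordinates. For the butterfly, cut the levels into slabs of $2T$ levels and color the slabs alternately. Widen each slab by $T$ levels on both sides, and split the slab according to the connected components of the widened slab. These components are butterflies with at most $4T$ levels, so they have diameter at most $8T$. Two nodes of a slab at distance at most $2T$ lie in the same component. ∎

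## 6. Conclusion.

We have shown that no distributed algorithm approximates the routing time to within a constant factor. The optimal ratio on undirected networks is $\Theta(\log n/\log\log n)$ with long messages, and constant queues can be had at no further cost. The ratio is the same with short messages on a known network when $OPT\ge\sqrt K$. For the networks built on a given graph, the cost of distributed control with long messages is captured by a fractional cover by local sets, whose dual describes traffic that is locally but not globally routable.

Several questions remain. The main one is the optimal ratio with short messages when $OPT$ is much smaller than $\sqrt K$, and with no control messages at all. Our lower bound applies in both cases, but our algorithms do not match it there. We also do not know whether Theorem 3.1 can be made deterministic, or whether Theorem 5.1(a) holds with constant queues and a smaller additive term.

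## REFERENCES

[1] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, and K. Talwar, *Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs*, SIAM J. Comput., 48 (2019), pp. 1120–1145.

[2] L. Barenboim and M. Elkin, *Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition*, Distrib. Comput., 22 (2010), pp. 363–379.

[3] J. Beck, *An algorithmic approach to the Lovász local lemma. I*, Random Structures Algorithms, 2 (1991), pp. 343–365.

[4] X. Chen, R. Tessera, X. Wang, and G. Yu, *Metric sparsification and operator norm localization*, Adv. Math., 218 (2008), pp. 1496–1511.

[5] M. Dinitz and Y. Nazari, *Distributed distance-bounded network design through distributed convex programming*, in Proceedings of the International Conference on Principles of Distributed Systems, 2017.

[6] P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe, 12 (1963), pp. 251–257.

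[7] A. Filtser and G. Zuzic, *Trees with benefits: Stochastic hop-constrained Ramsey-type embeddings with logarithmic expected distortion*, arXiv:2612.11460, 2026.

[8] P. Floréen, P. Kaski, T. Musto, and J. Suomela, *Approximating max-min linear programs with local algorithms*, in Proceedings of the IEEE International Parallel and Distributed Processing Symposium, 2008; arXiv:0710.1499.

[9] M. Ghaffari, B. Haeupler, and G. Zuzic, *Hop-constrained oblivious routing*, in Proceedings of the ACM Symposium on Theory of Computing, 2021; arXiv:2011.10446.

[10] B. Haeupler, S. Patel, A. Roeyskoe, C. Stein, and G. Zuzic, *Polylog-competitive deterministic local routing and scheduling*, in Proceedings of the ACM Symposium on Theory of Computing, 2024; arXiv:2403.07410.

[11] M. Hajiaghayi, R. Kleinberg, and T. Leighton, *Semi-oblivious routing: Lower bounds*, in Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2007.

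[12] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking, *Primal beats dual on online packing LPs in the random-order model*, in Proceedings of the ACM Symposium on Theory of Computing, 2014.

[13] F. Kuhn, T. Moscibroda, and R. Wattenhofer, *The price of being near-sighted*, in Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2006, pp. 980–989.

[14] F. T. Leighton, B. M. Maggs, and S. B. Rao, *Packet routing and job-shop scheduling in O(congestion + dilation) steps*, Combinatorica, 14 (1994), pp. 167–186.

[15] F. T. Leighton, B. M. Maggs, and A. Richa, *Fast algorithms for finding O(congestion + dilation) packet routing schedules*, Combinatorica, 19 (1999), pp. 375–401.

[16] N. Linial, *Locality in distributed graph algorithms*, SIAM J. Comput., 21 (1992), pp. 193–201.

[17] N. Linial and M. Saks, *Low diameter graph decompositions*, Combinatorica, 13 (1993), pp. 441–454.

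[18] B. M. Maggs, F. Meyer auf der Heide, B. Vöcking, and M. Westermann, *Exploiting locality for data management in systems of limited bandwidth*, in Proceedings of the IEEE Symposium on Foundations of Computer Science, 1997.

[19] R. Ostrovsky and Y. Rabani, *Universal O(congestion + dilation + $\log^{1+\epsilon}N$) local control packet switching algorithms*, in Proceedings of the ACM Symposium on Theory of Computing, 1997, pp. 644–653.

[20] H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks*, in Proceedings of the ACM Symposium on Theory of Computing, 2008.

[21] A. Srinivasan and C.-P. Teo, *A constant-factor approximation algorithm for packet routing and balancing local vs. global criteria*, SIAM J. Comput., 30 (2001), pp. 2051–2068.

[22] D. M. Topkis, *Concurrent broadcast for information dissemination*, IEEE Trans. Software Engrg., 11 (1985), pp. 1107–1112.
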